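# On the Last Point of Mirror Descent for Convex Problems with Non-Standard Growth Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mirror Descent with normalized subgradients for a convex objective that obeys only a growth bound at the solution, $f(x)-f(x_*)\le\omega(\|x-x_*\|)$. Maxima of smooth functions are the main example. The best of $N$ points is known to have error at most $\omega(R/\sqrt N)$. We determine the error of the *last* point when the step lengths are chosen optimally in advance. In the Euclidean setup, for every $\omega$, accuracy $\varepsilon$ takes $\sum_k\ln_+(\omega(R/\sqrt k)/\varepsilon)$ steps, up to absolute constants in front of the sum and of $R$. In particular, one sequence of steps loses only a constant factor for every polynomial growth. For general prox-functions the optimal error is instead the arithmetic mean $\frac1N\sum_{k\le N}\omega(R/\sqrt k)$, under a mild regularity condition on $\omega$. Quadratic growth is the borderline case: the two rates are then $1/N$ and $(\ln N)/N$.

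## 1 Introduction

Mirror Descent [1, 2] is a basic method of large-scale non-smooth convex optimization. With normalized subgradients it does not need a Lipschitz objective. A bound
$$f(x)-f(x_*)\le\omega(\|x-x_*\|)\tag{1}$$
at the solution $x_*$ is enough [3, 4].

For example, let $f=\max_l f_l$, where the $f_l$ are convex and have $L$-Lipschitz gradients, as the quadratic functions in Truss Topology Design do. Then (1) holds with
$$\omega(\tau)=G\tau+\tfrac12L\tau^2,\qquad G=\max_l\|\nabla f_l(x_*)\|_*.\tag{2}$$
Stonyakin and Titov [5], following [6], treat such objectives in an arbitrary proximal setup. Their estimate has the form $\omega(R/\sqrt N)$, and it concerns the point with the smallest objective value.

In this paper we ask whether the trajectory itself can be made to end at such a point. With the constant step of [5] it cannot: the last point may have error of order $LR^2/\sqrt N$ even for $G=0$ (Remark 2). We therefore allow any step lengths fixed in advance. The answer is expressed by two quantities,
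$$\Lambda(R,\varepsilon)=\sum_{k\ge1}\ln_+\frac{\omega(R/\sqrt k)}{\varepsilon},\qquad A_N(R)=\frac1N\sum_{k=1}^N\omega\Big(\frac R{\sqrt k}\Big),$$
where $\ln_+=\max\{\ln,0\}$.

- In the Euclidean setup, the least number of steps that guarantees accuracy $\varepsilon$ in all dimensions lies between $\Lambda(R/64,\varepsilon)$ and $5\Lambda(84R,\varepsilon)$. This holds for every $\omega$.
- The least error that $N$ steps can guarantee in all proximal setups lies between $A_N(R/32)/121$ and $2000A_N(8R)$. The upper bound assumes that $\omega(\tau)/\tau^2$ is quasi-convex, which is true for all positive combinations of powers.

The resulting numbers of steps have the following orders as $\varepsilon\to0$.

| $\omega(\tau)$ | best point (known) | last point, Euclidean setup | last point, general setup |
|---|---|---|---|
| $\tau^p$, $1\le p<2$ | $\varepsilon^{-2/p}$ | $\varepsilon^{-2/p}$ | $\varepsilon^{-2/p}$ |
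| $\tau^2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\ln(1/\varepsilon)$ |
| $\tau^p$, $p>2$ | $\varepsilon^{-2/p}$ | $\varepsilon^{-2/p}$ | $\varepsilon^{-1}$ |
| $\tau^2e^{-1/\tau}$ | $\ln^2(1/\varepsilon)$ | $\ln^3(1/\varepsilon)$ | $\varepsilon^{-1}$ |

We also show that the logarithm in the second row occurs for the entropy setup on a simplex.

For Lipschitz objectives the last point is well understood. Standard steps lose a logarithm [7, 8]. Steps that depend on the horizon remove it [9, 10], also in non-Euclidean setups [11], and knowledge of the horizon is necessary for this [12]. For the class (2) these results give only $(G+LR)R/\sqrt N$. Takezawa and Gorbunov [13] study the last point of normalized gradient descent when the gradient is globally Hölder-continuous. A maximum of smooth functions has this property, in general, only with exponent zero and on bounded sets. Under a quadratic upper bound in Euclidean space, Goujaud, Taylor and Dieuleveut [14] showed that the last point of the unnormalized method with a constant step can fail, and obtained the rate $1/N$ by adding momentum. One can also change the output to an average weighted by the inverse norms of the gradients [15, 16].

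We use three ideas from these works. Comparing the best values of consecutive stages comes from [7, 9]. Comparison points between an iterate and the solution appear in [10]. Our hard functions contain a triangular system of affine pieces, as in [8]. The new ingredient is a two-sided estimate of how steep $f$ can remain along the trajectory after a good point has been visited. This steepness turns out to depend on the prox-function.

Section 2 fixes the notation and recalls the known estimate. Section 3 describes a multi-stage algorithm and proves the upper bounds. Section 4 proves the matching lower bounds.

## 2 The Problem and Basic Facts about Mirror Descent

Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We minimize a convex function $f:E\to\mathbb R$ over a closed convex set $X\subset E$. We write $\nabla f(x)$ for any subgradient, $x_*$ for a solution, and $f_*=f(x_*)$. There is no functional constraint, so in the terminology of [5] every step is productive.

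The prox-function $d$ is continuously differentiable and $1$-strongly convex on $X$. Put $x^0=\arg\min_Xd$ and
$$V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad \mathrm{Mirr}_x(p)=\arg\min_{y\in X}\{\langle p,y\rangle+V(x,y)\}.$$
The setup is *Euclidean* if the norm is Euclidean and $V(x,y)=\frac12\|x-y\|^2$.

We fix $R>0$ and a function $\omega$ such that $\omega(0)=0$ and
$$M(\tau)=\omega(\tau)/\tau$$
is positive and non-decreasing for $\tau>0$. Monotonicity of $M$ is no restriction, since the least $\omega$ in (1) is convex. It implies $\lambda\omega(\tau)\le\omega(\lambda\tau)$ for $\lambda\ge1$.

We call $f$ *admissible* if, for some solution $x_*$, inequality (1) holds on $E$ and $V(x^0,x_*)\le R^2/2$. In the notation of [5], $R^2=2\Theta_0^2$.

Given step lengths $h_k>0$, the method is
$$x^{k+1}=\mathrm{Mirr}_{x^k}(h_ku_k),\qquad u_k=\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|_*}.\tag{3}$$
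If a zero subgradient occurs, the method stops at an exact solution, so we disregard this case. Following [3], put $v_k=\langle u_k,x^k-x_*\rangle$.

The known estimate for the best point is as follows [3, 5, 6].

**Theorem 1.** *If $f$ is admissible and $h_k=R/\sqrt N$, then $\min_{k<N}f(x^k)-f_*\le\omega(R/\sqrt N)$.*

We need the standard inequality for one step ([2]; see also [5, Lemma 1]).

**Lemma 1.** *For every $z\in X$,*
$$h_k\langle u_k,x^k-z\rangle\le\tfrac12h_k^2+V(x^k,z)-V(x^{k+1},z).$$

The first two claims of the next lemma are from [3].

**Lemma 2.** *We have $v_k\ge0$ and $f(x^k)-f_*\le\omega(v_k)$. Moreover, $\|\nabla f(x^k)\|_*\le2M(\tau)$ for every positive $\tau\ge2v_k$.*

*Proof.* Choose $w$ with $\|w\|=\langle u_k,w\rangle=1$. For $\tau\ge0$, convexity and (1) give
$$f(x^k)-f_*+\|\nabla f(x^k)\|_*(\tau-v_k)\le f(x_*+\tau w)-f_*\le\omega(\tau).$$
Since $f(x^k)\ge f_*$, the three claims follow by taking $\tau=0$, $\tau=v_k$ and $\tau\ge2v_k$. ∎

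## 3 A Multi-Stage Mirror Descent Algorithm and Estimates for Its Last Point

We keep the step length constant within each stage.

> **Algorithm 1** (Multi-Stage Mirror Descent)
>
> **Input:** positive integers $n_0,\dots,n_m$ with $n_m=1$; positive numbers $\eta_0,\dots,\eta_m$.
>
> 1. Start at $x^0$.
> 2. For $i=0,\dots,m-1$, make $n_i$ steps (3) of length $\eta_i$.
>
> **Output:** $x^N$, where $N=n_0+\dots+n_{m-1}$.

For the analysis only, we add a stage $m$ consisting of one step of length $\eta_m$ from $x^N$. Let $B_i$ be the set of indices of the steps of stage $i$, so that $B_m=\{N\}$. Put
$$S_i=n_i\eta_i,\qquad Q_i=n_i\eta_i^2,\qquad \bar v_i=\frac1{n_i}\sum_{k\in B_i}v_k,\qquad F_i=\min_{k\in B_i\cup\dots\cup B_m}f(x^k).$$
Then $F_0\le F_1\le\dots\le F_m=f(x^N)$.

**Lemma 3.** *Let $f$ be admissible, and let $D>0$ satisfy $D^2\ge R^2+\sum_iQ_i$.*

*(a) We have $\sum_iS_i\bar v_i\le D^2/2$, $\ \bar v_i\le D$ and $F_0-f_*\le\omega(\bar v_0)$.*

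*(b) For $i\ge1$ and every positive $\tau\ge4\bar v_i$,*
$$F_i-F_{i-1}\le\frac{2(Q_{i-1}+Q_i)}{S_i}\,M(\tau).$$

*(c) If the setup is Euclidean and $F_i>F_{i-1}$, then $\bar v_i\le D\sqrt{Q_{i-1}+Q_i}\,/S_i$.*

*Proof.* 1) Summing Lemma 1 with $z=x_*$, we get
$$\sum_{j<k}h_jv_j+V(x^k,x_*)\le D^2/2\qquad(k\le N+1).$$
Hence $\sum_i S_i\bar v_i\le D^2/2$ and $v_k\le\|x^k-x_*\|\le D$. Some $k\in B_0$ has $v_k\le\bar v_0$, so Lemma 2 completes (a).

2) We may assume $F_i>F_{i-1}$. Then $F_{i-1}=f(x^a)$ for some $a\in B_{i-1}$. For $a\le k\le N$ put $p_k=\langle u_k,x^k-x^a\rangle$. By convexity,
$$0\le f(x^k)-f(x^a)\le\|\nabla f(x^k)\|_*\,p_k.\tag{4}$$
Write $Q=Q_{i-1}+Q_i$. Sum Lemma 1 with $z=x^a$ from $k=a$ to the end of stage $i$. Since all $p_k\ge0$, the mean of $p_k$ over $B_i$ is at most $Q/(2S_i)$.

It follows that the mean of $S_ip_k/Q+2v_k/\tau$ over $B_i$ is at most $1$. So some $k\in B_i$ has both $p_k\le Q/S_i$ and $2v_k\le\tau$. As $F_i\le f(x^k)$, inequality (4) and Lemma 2 give (b).

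3) Put $\lambda=\sqrt Q/D\le1$ and $z=x^a+\lambda(x_*-x^a)\in X$. In the Euclidean setup $V(x^a,z)\le\lambda^2D^2/2=Q/2$. For $k\ge a$,
$$\langle u_k,x^k-z\rangle=(1-\lambda)p_k+\lambda v_k\ge\lambda v_k\ge0.$$
The same summation now gives $\lambda S_i\bar v_i\le Q$, which is (c). ∎

In the Euclidean setup we halve the radius at each stage, as one does in restarts, although no strong convexity is assumed.

**Theorem 2.** *Let the setup be Euclidean and $\eta_i=2^{-i}R/\sqrt{n_i}$. Then for every admissible $f$ the output of Algorithm 1 satisfies*
$$f(x^N)-f_*\le\sum_{i=0}^m2^{-i}\,\omega\Big(\frac{14R}{\sqrt{n_i}}\Big).\tag{5}$$

*Proof.* Here $Q_i=4^{-i}R^2$ and $S_i=2^{-i}R\sqrt{n_i}$, and we can take $D^2=7R^2/3$. By Lemma 3(a), $\bar v_0\le7R/(6\sqrt{n_0})$, so $F_0-f_*$ is at most the term with $i=0$.

Let $i\ge1$ and $F_i>F_{i-1}$. Put $\tau=14R/\sqrt{n_i}$. By Lemma 3(c),
$$4\bar v_i\le4\sqrt{35/3}\;R/\sqrt{n_i}\le\tau.$$
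By Lemma 3(b),
$$F_i-F_{i-1}\le\frac{10\cdot2^{-i}R}{\sqrt{n_i}}M(\tau)\le2^{-i}\omega(\tau).$$
Summing over $i$ proves (5). ∎

From now on the numbers $n_i$ are defined for all $i\ge0$, and $m$ is the first index with $n_m=1$.

**Corollary 1.** *In the Euclidean setup, for every $\omega$ and $\varepsilon>0$, there is a choice of at most $5\Lambda(84R,\varepsilon)$ steps whose last point has error at most $\varepsilon$ for all admissible $f$.*

*Proof.* Let $n_i$ be the least positive integer with $\omega(14R/\sqrt{n_i})\le(3/2)^i\varepsilon/4$. Then the right-hand side of (5) is at most $\varepsilon$.

The number $n_i-1$ counts those $k\ge1$ for which $\omega(14R/\sqrt k)>(3/2)^i\varepsilon/4$. Also $n_i\le2(n_i-1)$ for $i<m$. Counting the pairs $(i,k)$ by $k$, we obtain
$$N\le\frac2{\ln(3/2)}\sum_{k\ge1}\ln_+\frac{6\,\omega(14R/\sqrt k)}{\varepsilon}\le5\Lambda(84R,\varepsilon).\qquad∎$$

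The step in Theorem 1 does not depend on $\omega$. For polynomial growth we can keep this property.

**Corollary 2.** *In Theorem 2 take $n_i=\lceil n/(i+1)^2\rceil$, where $n\ge1$. Then $N\le4n$. If $\omega(\lambda\tau)\le\lambda^p\omega(\tau)$ for all $\lambda\ge1$ and $\tau>0$, then*
$$f(x^N)-f_*\le C_p\,\omega(R/\sqrt n),\qquad C_p=14^p\sum_{i\ge0}2^{-i}(i+1)^p.$$

*Proof.* For $i<m$ we have $n_i\le2n/(i+1)^2$, which bounds $N$. The estimate follows from (5), because $1/\sqrt{n_i}\le(i+1)/\sqrt n$. ∎

For a general prox-function, $V(x^a,z)$ in step 3) of Lemma 3 may be of order $\lambda$ rather than $\lambda^2$. Part (c) is then lost. We replace it by the bound on $\sum_iS_i\bar v_i$, which all the stages have to share.

Put $q(\tau)=\omega(\tau)/\tau^2$. Recall that $q$ is *quasi-convex* if on each segment it attains its maximum at an endpoint. This holds when $\omega$ is a positive combination of powers, since $q$ is then a convex function of $\ln\tau$.

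**Theorem 3.** *Let $q$ be quasi-convex on $(0,8R]$ and $N\ge1$. There is a choice of at most $N$ steps, depending only on $\omega$, $R$ and $N$, whose last point has error at most $2000A_N(8R)$ in every proximal setup and for every admissible $f$.*

*Proof.* For $N<8$ the point $x^0$ will do, since $\omega(R)\le NA_N(R)$. Otherwise choose $n=4^J$ with $8n\le N<32n$.

1) *The stages.* Put $\tau_i=8R\,2^{i-J}$ and
$$w_i=\sup\{q(\tau):\tau_{\lfloor i/2\rfloor}\le\tau\le\tau_i\}\quad(0\le i\le J),\qquad w_i=2^{-(i-J)/2}q(\tau_J)\quad(i>J).$$
With $W=\sum_{i\ge0}w_i$, define
$$n_i=\Big\lceil n\Big(2^{-i}+\frac{w_i+w_{i+1}}W\Big)\Big\rceil,\qquad S_i=\frac{8R^2}{\tau_i},\qquad\eta_i=\frac{S_i}{n_i}.$$
For $i<m$ rounding up at most doubles the number. So the algorithm makes at most $8n\le N$ steps.

2) *The increments.* We have $Q_i=S_i^2/n_i\le2^{-i}R^2$, so Lemma 3 applies with $D=2R$. Put $b_i=4\bar v_i/\tau_i$. Part (a) gives
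$$\sum_ib_i\le1,\qquad4\bar v_i\le\tau_J,\qquad F_0-f_*\le\omega(\tau_0)\le A_n(8R).$$
Both $n_{i-1}$ and $n_i$ are at least $nw_i/W$, and $S_{i-1}=2S_i$. Therefore part (b) gives
$$F_i-F_{i-1}\le\frac{80R^2W}{n}\cdot\frac{M(\tau)}{w_i\tau_i}\qquad(\tau\ge4\bar v_i,\ \tau>0).$$

For $i\le J$ take $\tau=\max\{b_i\tau_i,\tau_{\lfloor i/2\rfloor}\}$. Then $M(\tau)\le\tau w_i$, so the last fraction is at most $b_i+2^{-i/2}$. For $i>J$ take $\tau=\tau_J$. Then the fraction equals $2^{-(i-J)/2}$. The fractions add up to less than $6$, and hence
$$F_m-f_*\le A_n(8R)+480R^2W/n.\tag{6}$$

3) *The value of $W$.* Quasi-convexity gives $w_i\le q(\tau_{\lfloor i/2\rfloor})+q(\tau_i)$ for $i\le J$. Thus $W\le6\sum_{j=0}^Jq(\tau_j)$. Next,
$$R^2\sum_{j=0}^Jq(\tau_j)=\frac1{64}\sum_{l=0}^J4^l\omega(8R\,2^{-l})\le\frac1{48}\sum_{k=1}^n\omega\Big(\frac{8R}{\sqrt k}\Big),$$
because the interval $(4^{l-1},4^l]$ contains at least $\frac34\,4^l$ integers. So the right-hand side of (6) is at most $61A_n(8R)\le61\cdot32\,A_N(8R)$. ∎

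**Remark 1.** Without quasi-convexity we still have $q(\tau)\le2q(\tau_j)$ on $[\tau_{j-1},\tau_j]$. Then $W\le(2J+5)\max_{j\le J}q(\tau_j)$, so Theorem 3 holds for every $\omega$ with an extra factor $O(1+\ln N)$.

We apply these results to maxima of smooth functions.

**Corollary 3.** *Let $\omega$ be given by (2) and $N\ge2$. With at most $N$ steps, whose lengths depend only on $R$ and $N$, the last point has error*
$$O\Big(\frac{GR}{\sqrt N}+\frac{LR^2}N\Big)\ \text{ in the Euclidean setup},\qquad O\Big(\frac{GR}{\sqrt N}+\frac{LR^2\ln N}N\Big)\ \text{ in every setup}.$$

*Proof.* For $N<16$ the point $x^0$ will do. Otherwise the first estimate is Corollary 2 with $p=2$.

For the second, repeat the proof of Theorem 3 with $16n\le N<64n$. As $n_i$ take the larger of the two values prescribed for $\omega=\tau$ and for $\omega=\tau^2$. This gives at most $16n$ steps. The choice of $\tau$ in step 2) does not involve $\omega$, and the bound of Lemma 3(b) is linear in $M$. So the two terms of (2) can be estimated separately. ∎

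## 4 On the Optimality of the Obtained Estimates

Fix $N\ge1$ and $K\ge1$. Let $X=E=\mathbb R^{N+2}$ with the Euclidean norm and an orthonormal basis $e_0,\dots,e_N,\bar e$. Denote the coordinates by $y_0,\dots,y_N,z$. Consider the prox-function
$$d_K(x)=\tfrac12\sum_iy_i^2+\varphi(z),$$
where $\varphi$ is even, $\varphi(0)=0$, and $\varphi'(z)=\min\{Kz,\,z+R/2\}$ for $z\ge0$.

This function is continuously differentiable and $1$-strongly convex, and $x^0=0$. For $K=1$ the setup is Euclidean. For large $K$ a smoothed multiple of $|z|$ is added to it.

A step (3) subtracts $h_ku_k$ from the vector $(y,\varphi'(z))$. If $\varphi'(z)=w\ge0$, then
$$0\le z\le w,\qquad\text{and}\qquad z=w/K\ \text{ when }w\le R/2.\tag{7}$$
Also, every point with $\|y\|\le R/2$ and $z=R/2$ satisfies $V(x^0,x)=d_K(x)\le R^2/2$.

Take arbitrary positive step lengths $h_0,\dots,h_{n-1}$ with $n\le N$. Suppose that they guarantee $f(x^n)-f_*\le\varepsilon$ for all admissible $f$, where $\varepsilon>0$. Put
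$$H_k=\sum_{k\le j<n}h_j,\qquad P_k=\sum_{k\le j<n}h_j^2.$$
The functions constructed below are differentiable at all points of the trajectory, so the choice of subgradients plays no role.

**Lemma 4.** *Let $0<\theta\le1/2$.*

*(a) If $\theta H_0\le R/4$, then $\varepsilon\ge\omega(\theta R/8)$.*

*(b) Let $k<n$. Assume either that $16\theta^2H_k^2\le P_k$, or that $16\theta^2H_k^2\le KP_k$ and $\theta H_k\le R/2$. Then*
$$\varepsilon\ge\frac{P_k}{16H_k}\,M(\theta R/4).$$

*Proof.* 1) In both parts we take $f=\max\{0,\ell_0,\dots,\ell_n\}$. Each $\ell_j$ is affine with gradient $M(\rho_j)u_j$, where $\rho_j>0$ and $\|u_j\|_*=1$, and satisfies
$$\ell_j(x_*)\le-\omega(\rho_j).\tag{8}$$
Then
$$\ell_j(x)\le M(\rho_j)\big(\|x-x_*\|-\rho_j\big)\le\omega(\|x-x_*\|).$$
So $x_*$ is a minimizer, $f_*=0$, and (1) holds.

We define the points $x^j$ by steps along the prescribed vectors $u_j$. We then check that $\ell_j$ is the only active piece at $x^j$. By induction, these points form the trajectory of (3). The pieces contain a small parameter $\delta>0$, on which the points $x^j$ do not depend.

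2) For (a), put $x_*=\frac R2\bar e$ and $\rho_j=\rho=\theta R/8$. Let $u_j=-ce_j-\theta\bar e$, where $c>0$ makes $u_j$ a unit vector, and
$$\ell_j(x)=M(\rho)\big(\langle u_j,x-x_*\rangle-\rho\big)-j\delta.$$
At $x^j$ we have $y_i>0$ for $i<j$ and $y_i=0$ for $i\ge j$. By (7), $z\le\theta H_0\le R/4$. So for small $\delta$ the piece $\ell_j$ is strictly the largest one at $x^j$, and $\ell_j(x^j)\ge\omega(\rho)-j\delta>0$. Letting $\delta\to0$ proves (a).

3) For (b), write $H=H_k$, $P=P_k$ and $\lambda=P/(2H)$. Choose $a\in\{k,\dots,n\}$ to maximize $\sum_{a\le i<n}h_i(h_i-\lambda)$. For $a=k$ this sum equals $P/2$. Hence
$$\sum_{a\le i<j}h_i(h_i-\lambda)\ge0\quad(a\le j\le n),\qquad\sum_{a\le i<n}h_i(h_i-\lambda)\ge\frac P2.\tag{9}$$

The first $a$ steps will be spent on coordinates that the later pieces do not involve. For $j<a$ put $u_j=-e_j$ and $\rho_j=R/(4\sqrt N)$. For $a\le j\le n$ put $\rho_j=\theta R/4$ and
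$$u_j=\sum_{a\le i<j}\frac{c_ih_i}{2H}e_i-c_je_j-\theta\bar e,$$
where $c_j>0$ makes $u_j$ a unit vector. Inductively,
$$1\ge c_j^2\ge1-\theta^2-\frac{P}{4H^2}\ge\frac12.$$
Finally, let
$$x_*=\sum_{j<a}2\rho_je_j+\frac R2\bar e,\qquad\ell_j(x)=M(\rho_j)\langle u_j,x-x^0\rangle+(n+1-j)\delta.$$
Then $V(x^0,x_*)\le R^2/2$. Since $\langle u_j,x_*-x^0\rangle=-2\rho_j$ for all $j$, condition (8) holds for small $\delta$.

4) The coordinates of $x^j$ satisfy
$$y_i=0\ \ (i\ge j),\qquad y_i=h_i\ \ (i<\min\{a,j\}),\qquad y_i\ge\tfrac12c_ih_i\ \ (a\le i<j).$$
The last inequality holds because the steps after step $i$ have total length at most $H$.

Moreover, $\varphi'(z)=\theta\sum_{a\le i<j}h_i$. Under either hypothesis of (b), relation (7) gives $\theta z\le\frac\lambda{8H}\sum_{a\le i<j}h_i$. Therefore, for $j\ge a$,
$$\langle u_j,x^j-x^0\rangle\ge\frac1{8H}\sum_{a\le i<j}h_i(h_i-\lambda)\ge0.\tag{10}$$
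For $j<a$ the left-hand side is zero. In both cases $\ell_j(x^j)>0$.

It remains to compare $\ell_j$ with the other pieces at $x^j$.

- If $i>j$, the linear terms of $\ell_i$ and $\ell_j$ have the same value, so $\ell_i(x^j)<\ell_j(x^j)$.
- If $i<\min\{a,j\}$, then $\langle u_i,x^j-x^0\rangle=-y_i<0$, so $\ell_i(x^j)<0$ for small $\delta$.
- If $a\le i<j$, then $\langle u_j-u_i,x^j-x^0\rangle\ge c_iy_i>0$, so $\ell_i(x^j)<\ell_j(x^j)$ for small $\delta$.

Now (9) and (10) with $j=n$ give $f(x^n)\ge M(\theta R/4)P/(16H)$. ∎

**Remark 2.** For a constant step $h$, part (b) with $k=n-1$ and $\theta=1/4$ gives $\varepsilon\ge\frac hR\,\omega(R/16)$. For the step of Theorem 1 and $\omega=L\tau^2/2$, this is $LR^2/(512\sqrt N)$, even in the Euclidean setup.

Lemma 4 says that the total length of the steps must be large, and that the remaining length cannot decrease quickly. To state this precisely, put $\omega_t=\omega\big(R/(32\sqrt t)\big)$.

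**Lemma 5.** *For all integers $t\ge1$ and $k\ge0$:*

*(a) if $\omega_t>\varepsilon$, then $H_0>R\sqrt t$;*

*(b) if $H_k>2R\sqrt t\,\varepsilon/\omega_t$, then $H_{k+t}\ge H_k/2$;*

*(c) if $K=N$ and $H_k\le R\sqrt t$, then $P_k\le R^2\varepsilon/(2\omega_t)$.*

*Proof.* Part (a) is Lemma 4(a) with $\theta=1/(4\sqrt t)$.

For the other parts we may assume $k<n$. Take $\theta=1/(8\sqrt t)$. Then $16\theta^2H_k^2=H_k^2/(4t)$, and the conclusion of Lemma 4(b) reads
$$\varepsilon\ge\frac{2\sqrt t\,P_k\,\omega_t}{RH_k}.\tag{11}$$

If $H_{k+t}<H_k/2$, the Cauchy–Schwarz inequality gives $P_k\ge H_k^2/(4t)$. So the first hypothesis of Lemma 4(b) holds, and (11) gives $H_k\le2R\sqrt t\,\varepsilon/\omega_t$. This proves (b).

In (c) the second hypothesis holds, because $H_k^2\le NP_k$ and $\theta H_k\le R/8$. Then (11) gives the claim. ∎

The next theorem, with $K=1$, shows that Corollary 1 is sharp.

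**Theorem 4.** *For every $\omega$ and every $K\ge1$, a sequence of $n\le N$ steps that guarantees accuracy $\varepsilon$ at its last point satisfies $n\ge\Lambda(R/64,\varepsilon)$.*

*Proof.* For $i\ge1$ let $t_i$ be the number of integers $t\ge1$ with $\omega_t>2^i\varepsilon$. The sequence $t_i$ is non-increasing and eventually zero. Counting pairs $(i,t)$ by $t$, we get
$$\sum_{i\ge1}t_i\ge\sum_{t\ge1}\ln_+\frac{\omega_t}{2\varepsilon}\ge\Lambda(R/64,\varepsilon).$$
We may thus assume $t_1\ge1$.

Put $k_i=t_1+\dots+t_i$ and $k_0=0$. We show by induction that $H_{k_i}>2^{-i}R\sqrt{t_1}$. For $i=0$ this is Lemma 5(a). Suppose it holds for $i-1$. If $t_i=0$, there is nothing to prove. If $t=t_i\ge1$, then
$$2R\sqrt t\,\varepsilon/\omega_t<2^{1-i}R\sqrt{t_1}<H_{k_{i-1}},$$
and Lemma 5(b) gives $H_{k_i}\ge H_{k_{i-1}}/2$.

So all $H_{k_i}$ are positive, and $n>\sum_it_i$. ∎

For $K=N$ the coordinate $z$ hardly moves, and we obtain the counterpart of Theorem 3.

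**Theorem 5.** *For every $\omega$ and for the prox-function $d_N$, a sequence of at most $N$ steps that guarantees accuracy $\varepsilon$ at its last point satisfies $\varepsilon\ge A_N(R/32)/121$.*

*Proof.* Since $A_N(R/32)\le\omega_1$, we may assume $\varepsilon\le\omega_1/2$. For $l\ge-1$ let $k_l$ be the first index with $H_{k_l}\le4^lR$. These indices do not increase with $l$, and $k_{-1}\le N$.

Take $l\ge0$ such that $t=16^l$ satisfies $\omega_t>\varepsilon$. By Lemma 5(a), $k_l\ge1$. We have
$$H_{k_l-1}>4^lR\ge2R\varepsilon/\omega_1,$$
so Lemma 5(b), applied to a single step, gives $H_{k_l}>4^lR/2$. Hence the steps with $k_l\le j<k_{l-1}$ have total length at least $4^lR/4$. By the Cauchy–Schwarz inequality and Lemma 5(c),
$$\frac{tR^2}{16}\le(k_{l-1}-k_l)P_{k_l}\le(k_{l-1}-k_l)\frac{R^2\varepsilon}{2\omega_t}.$$
Consequently
$$\sum_{t\le s<16t}\omega_s\le15\,t\,\omega_t\le120\,\varepsilon\,(k_{l-1}-k_l).$$

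Summing over all such $l$, we see that the terms $\omega_s>\varepsilon$ add up to at most $120N\varepsilon$. The other terms with $s\le N$ add up to at most $N\varepsilon$. Thus $NA_N(R/32)\le121N\varepsilon$. ∎

The same effect occurs in the standard entropy setup, where an event of small probability plays the part of the coordinate $z$. The iterates stay in the relative interior of the simplex, so Lemma 1 and Theorem 3 apply there as usual.

**Theorem 6.** *Let $N\ge2$, $\omega(\tau)=L\tau^2/2$ and $R^2=5\ln(9N)$. There is a simplex, with the $\ell_1$-norm and the entropy prox-function, on which any sequence of at most $N$ steps with $h_k\le1$ can guarantee only $\varepsilon\ge c\,LR^2(\ln N)/N$. Here $c>0$ is an absolute constant.*

*Proof.* 1) Put $\gamma=\ln(9N)$. Let $X$ be the set of probability distributions on $\{-1,1\}^{N+1}\times\{1,\dots,81N^2\}$. Then $x^0$ is uniform. Let $e_i\in E^*$ be the $i$-th sign, and let $\bar e\in E^*$ be the indicator of the event that the last component equals $1$. Put $y_i=\langle e_i,x-x^0\rangle$ and $z=\langle\bar e,x-x^0\rangle$.

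Steps along combinations of these functionals lead to points proportional to $\exp(\sum_i w_ie_i+w\bar e)$. At such a point $y_i=\tanh w_i$. If $0\le w\le\gamma$, then
$$0\le z\le\frac{\exp(w)-1}{81N^2}\le\frac{\min\{w,1\}}{9N}.$$

2) We repeat both constructions of Lemma 4 with $\theta\le1/4$, replacing $R$ by $1$ in the formulas for $\rho_j$ and for the coordinates of $x_*$. Thus $x_*$ is a product distribution with $z=1/2$, in which at most $N$ signs have mean $1/(2\sqrt N)$ and the others have mean $0$. A sign with mean $y$ contributes at most $y^2$ to the relative entropy, and the last component at most $2\gamma$. So $V(x^0,x_*)\le2\gamma+1\le R^2/2$.

In the first construction, $\theta H_0\le\gamma$ implies $z\le1/4$ along the trajectory. Hence
$$\theta H_0\le\gamma\ \Longrightarrow\ \varepsilon\ge\omega(\theta/8).\tag{12}$$

In the second construction the vectors $u_j$ are normalized in the $\ell_\infty$-norm, so
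$$c_j=1-\theta-\sum_{a\le i<j}\frac{c_ih_i}{2H}\ge\frac14.$$
The coordinates $y_i$ have the same signs as before, and $y_i\ge\tanh(h_i/8)\ge h_i/9$ for $a\le i<j$. If $\theta H\le\gamma$, then $H^2\le NP$ gives
$$\theta z\le\frac1{144N}\sum_{a\le i<j}h_i\le\frac\lambda{72H}\sum_{a\le i<j}h_i.$$
So (10) holds with $72$ in place of $8$, and the comparison of the pieces is unchanged. We obtain
$$0<\theta H_k\le\gamma\ \Longrightarrow\ \varepsilon\ge\frac{P_k}{144H_k}\cdot\frac{L\theta}8.\tag{13}$$

3) For $l\ge0$ let $k_l$ be the first index with $H_{k_l}\le4^l\gamma$. Take $l\ge1$ with $\omega(4^{-l}/8)>\varepsilon$, and put $\theta=4^{-l}$. By (12), $k_l\ge1$. Since the steps are at most $1$, we have $H_{k_l}\ge4^l\gamma/2$. The Cauchy–Schwarz inequality and (13) give
$$k_{l-1}-k_l\ge\frac{(4^l\gamma/4)^2}{P_{k_l}}\ge\frac{L\gamma}{18432\,\varepsilon}.$$
If $\varepsilon\le2^{-12}L/\sqrt N$, there are at least $\log_{16}\sqrt N$ such values of $l$. The differences $k_{l-1}-k_l$ add up to at most $N$, which proves the claim. For larger $\varepsilon$ the claim holds because $\gamma\ln N=O(\sqrt N)$. ∎

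Finally, the hard functions can be written as maxima of smooth functions, the form considered in [5].

**Corollary 4.** *Both estimates of Corollary 3 are optimal in order among all step lengths fixed in advance, the first in the Euclidean setup and the second for the prox-function $d_N$. This remains true if $f$ is required to be a maximum of convex functions $f_j$ with $L$-Lipschitz gradients and $\|\nabla f_j(x_*)\|_*\le G$.*

*Proof.* By Theorem 4, $\varepsilon\ge e^{-1}\omega\big(R/(64\sqrt N)\big)$, since otherwise $\Lambda(R/64,\varepsilon)>N$. This gives the first order, and Theorem 5 gives the second.

By (8), each piece in Lemma 4 has the form $\ell_j=M(\rho_j)(s-\rho)$, where $s=\langle u_j,x-x_*\rangle$ and $\rho\ge\rho_j$. Here $M(\rho_j)=G+L\rho_j/2$. Define $\chi$ by
$$\chi(\rho)=0,\qquad\chi'(s)=\min\big\{M(\rho_j),\,G+L\max\{s,0\}\big\}.$$
The function $f_j(x)=\chi(\langle u_j,x-x_*\rangle)$ is convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_j(x_*)\|_*=G$. It equals $\ell_j$ for $s\ge\rho$, and both functions are non-positive for $s\le\rho$. Hence $f=\max\{0,f_0,\dots,f_n\}$. ∎

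**Remark 3.** The lower bounds concern step lengths fixed in advance and dimensions that grow with $N$. They apply to problems with a functional constraint, since the constraint may be inactive. The upper bounds are proved only for problems without such a constraint.

## References

1. Nemirovsky, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
2. Beck, A., Teboulle, M.: Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper. Res. Lett. 31, 167–175 (2003)
3. Nesterov, Yu.: Introductory Lectures on Convex Optimization, Section 3.2. Kluwer (2004)
4. Grimmer, B.: Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. arXiv:1712.04104
5. Stonyakin, F.S., Titov, A.A.: One Mirror Descent algorithm for convex constrained optimization problems with non-standard growth properties. arXiv preprint (March 2018)
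6. Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A.: Mirror descent and convex optimization problems with non-smooth inequality constraints. In: Large-Scale and Distributed Optimization. Springer (2018)
7. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML (2013)
8. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. arXiv:1812.05217
9. Jain, P., Nagaraj, D., Netrapalli, P.: Making the last iterate of SGD information theoretically optimal. COLT (2019)
10. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134
11. Liu, Z., Zhou, Z.: Revisiting the last-iterate convergence of stochastic gradient methods. ICLR (2024)
12. Kornowski, G., Shamir, O.: Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870
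13. Takezawa, Y., Gorbunov, E.: Last-iterate convergence rate of normalized gradient descent under Hölder smoothness. arXiv:2610.06070
14. Goujaud, B., Taylor, A., Dieuleveut, A.: Optimal first-order methods for convex functions with a quadratic upper bound. arXiv preprint (2022)
15. Levy, K.Y.: Online to offline conversions, universality and adaptive minibatch sizes. NeurIPS (2017)
16. Orabona, F.: Normalized gradients for all. arXiv preprint (2023)
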